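# Fixed Questionnaires Attain the Information Bound for Hierarchical Authorization

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent can learn what its user allows by asking. When permissions form a directed acyclic graph (DAG), each answer also settles other permissions. If the DAG has $N$ consistent authorization profiles, some user must answer at least $\log_2N$ questions. Linial and Saks proved in 1985 that $O(\log N)$ questions suffice when each is chosen in light of the earlier answers. We prove that this adaptive choice is unnecessary. Every DAG has a single ordering of its nodes such that a user who follows it, skipping implied questions, answers at most $27\log_2N$ of them. The ordering can be found in randomized polynomial time. An ordering drawn in advance from a suitable distribution needs only $(1+o(1))\log_2N$ questions in expectation whenever the width of the DAG is $o(\log N)$. The questions can also be assigned in advance to $O(\log 2h)$ pages, where $h$ is the height, with $O(\log N)$ questions in expectation. This number of pages is optimal in general. All three results extend to questionnaires personalized by predicted authorization probabilities, under arbitrary dependence among decisions.

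## 1 Introduction

The permissions of a personal AI agent depend on one another. Granting an action grants its prerequisites, and denying an action denies everything that requires it. Cui, Ding and Bi (2026) represent these dependencies by a DAG and propose PATH, a model that predicts hierarchy-consistent authorization probabilities. Their purpose is to reduce the burden of permission requests while leaving the user in control, for example by presenting requests in batches. Their theory bounds the error of the predicted probabilities. It does not address how many decisions the user must still make.

The design of their synthetic user study suggests a precise version of this question. Every participant receives the same questions in the same order, and questions below a denied permission may be omitted. Such a questionnaire is a single list, which can be stored, reviewed and audited before anyone answers it. Their order is a preorder traversal, so a user who grants everything is asked about every node, even on a path, where binary search would do.

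In this paper, *we show that on every DAG a suitable fixed order is within a constant factor of the best possible way of questioning the user.* The comparison includes procedures that adapt freely and ask arbitrary yes/no questions.

The closest earlier work concerns searching in partially ordered sets, where consistent profiles are called order ideals. Linial and Saks (1985a,b) proved that every poset has an element lying in between a $\delta_0$ and a $1-\delta_0$ fraction of its $N$ ideals, with $\delta_0=(3-\log_25)/4$. Asking about such a central element and recursing identifies an ideal with about $3.73\log_2N$ questions. Faigle et al. (1986) gave efficient strategies for series-parallel and interval orders, and Dubhashi et al. (1993) related central elements to approximate counting. A second line of work concerns learning monotone labels. Hansel (1966) searched the Boolean lattice chain by chain. Tao (2025) analyzed random probing with elimination, which is a questionnaire in uniformly random order. He obtained $O(w\log(1+m/w))$ expected questions for $m$ nodes and width $w$. In agent authorization, Li et al. (2027) bound the number of questions in a different model, with additive valuations.

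Three issues remain. First, a central element is selected anew after every answer, so the resulting strategy is a decision tree with $N$ leaves. To our knowledge, it was not known whether any fixed order achieves $O(\log N)$. The uniformly random order does not, as we show. Second, that strategy waits for each answer before posing the next question. Third, a predictor such as PATH supplies only approximate marginal probabilities, whereas the cost of questioning depends on the joint law.

We resolve all three with one inequality. We split the DAG into chains, put the chains in random order, and order each chain by weights obtained from a convex program. We then show that if this program has a large value, its maximizer can be perturbed into a random profile of large entropy. The loss in this step comes from conflicts between chains, and a random chain order keeps it small for all profiles simultaneously. Convex programming and entropy were earlier combined by Kahn and Kim (1995) for adaptive sorting. The standard tools we use are credited where they appear.

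Section 2 describes the problem and the construction. Section 3 states the guarantees. Section 4 compares them with baseline orders and gives lower bounds. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Proposed Problem and Method

### 2.1 Problem Setup

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known DAG with $m\ge1$ nodes, and write $y\prec x$ if $y$ is an ancestor of $x$. Roots that are always authorized can be deleted beforehand. A *profile* is a set $I\subseteq\mathcal V$ of granted nodes that contains all ancestors of its members. The remaining nodes are denied. Let $N$ be the number of profiles. Logarithms are to base 2.

A *chain* is a set of pairwise comparable nodes. The *height* $h$ is the largest size of a chain, and the *width* $w$ is the largest size of a set of pairwise incomparable nodes. Distinct subsets of such a set generate distinct profiles, so $w\le\log N$.

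**Definition 1.** A *fixed questionnaire* is a linear order $\sigma$ of $\mathcal V$. The user goes through the nodes in this order. A node is skipped if an earlier node is a denied ancestor or a granted descendant of it, and is asked otherwise. The number of nodes asked of a user with profile $I$ is $Q_\sigma(I)$. A *paged questionnaire* is an ordered partition of $\mathcal V$ into pages. It follows the same rule, except that only nodes on strictly earlier pages can cause a skip.

In both cases the profile is recovered exactly. A *random* questionnaire is one that is drawn before any question is asked, independently of the user's profile.

The possible vectors of marginal authorization probabilities form the order polytope (Stanley, 1986),
$$\mathcal O=\{p\in[0,1]^{\mathcal V}: p_y\ge p_x\text{ whenever }y\prec x\}.$$
Indeed, for $p\in\mathcal O$ and $\theta$ uniform on $(0,1]$, the profile $I_\theta(p)=\{x:p_x\ge\theta\}$ has marginals $p$.

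To personalize a questionnaire, we take a prediction $\hat p\in\mathcal O$ and a tolerance $0<\rho\le1$, and set
$$\mathcal A=\{p\in\mathcal O:\|p-\hat p\|_\infty\le\rho\}.$$
The choice $\rho=1$ gives $\mathcal A=\mathcal O$ and uses no prediction.

### 2.2 The Proposed Method

**Ordering the chains.** Partition $\mathcal V$ into $w$ chains $C_1,\dots,C_w$ (Dilworth, 1950). This takes polynomial time by bipartite matching. Give the chains distinct labels $u_1,\dots,u_w\in(0,1]$, which are independent and uniform unless stated otherwise. Chain $C_i$ is *earlier* than $C_j$ if $u_i<u_j$. The questionnaire lists whole chains in this order.

**Ordering within a chain.** Each node $x$ receives a weight $\lambda_x\in(0,1]$. We adapt the midpoint code of Gilbert and Moore (1959). For a chain $x_1\prec\dots\prec x_k$, place consecutive intervals on the real line, starting at 0, with lengths
$$d_0=\lambda_{x_1},\quad\dots,\quad d_{k-1}=\lambda_{x_k},\quad d_k=1.$$
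Let $c_0<\dots<c_k$ be their midpoints. Node $x_s$ *owns* the interval $(c_{s-1},c_s]$. Its *level* is the least integer $e\ge0$ such that it owns a multiple of $2^{-e}$.

We list the level-0 nodes by decreasing $s$, and then the other nodes by increasing level. The user thus scans the chain coarsely from its deep end and finishes with a binary search. Call the resulting questionnaire $\sigma(u,\lambda)$.

**Choosing the weights.** Let $x^-$ be the predecessor of $x$ in its chain, with the convention $p_{x^-}=1$ if there is none. For $p\in\mathcal O$, let $\ell_x$ be the minimum of $p_y$ over ancestors $y$ of $x$ in earlier chains, with $\ell_x=1$ if there are none. Define
$$g_x=p_{x^-}-p_x,\qquad a_x=\ell_x-p_x,\qquad K_u(\lambda,p)=\sum_{x\in\mathcal V}\Big\{g_x\log\frac1{\lambda_x}+a_x\lambda_x\Big\}.$$
The numbers $g_x$ and $a_x$ are nonnegative, and the $g_x$ sum to at most 1 on each chain. The first term of $K_u$ pays for the binary searches, and the second pays for the scans.

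The function $K_u$ is convex in $\lambda$ and concave in $p$. We choose $\lambda$ to approximately minimize $\max_{p\in\mathcal A}K_u(\lambda,p)$.

## 3 Theoretical Analysis

### 3.1 Setup and Assumptions

**Assumption 1.** The user holds a profile and answers every question according to it.

We call a law on profiles *admissible* if its marginal vector lies in $\mathcal A$. No independence among decisions is assumed. Let $H_*$ be the largest Shannon entropy of an admissible law, and put
$$B=H_*+w\log\frac{2+H_*/w}{\rho}.$$

By Shannon's source coding bound, any procedure that identifies the profile through yes/no questions asks at least $H_*$ questions on average under some admissible law. This also holds for randomized procedures and for questions such as "do you approve this entire batch?". When $\rho=1$, we have $H_*=\log N$.

For statements about running time, $\hat p$ and $\rho$ are rational and are part of the input.

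### 3.2 Theoretical Results

**Theorem 1.** *Every DAG has a fixed questionnaire $\sigma$ such that*
$$Q_\sigma(I)\le27\log N\qquad\text{for every profile }I.$$
*A randomized algorithm finds one with probability at least $1-\delta$, in time polynomial in $m$ and $\log(1/\delta)$.*

Randomness is used only to find the list. Once found, the same list serves all users, including those who choose their profile after reading it. Theorem 1 follows from the case $\rho=1$ of the next result.

**Theorem 2.** *For every DAG, prediction $\hat p$ and tolerance $\rho$, there are questionnaires that satisfy the following bounds simultaneously for all admissible laws of $I$.*

*(i) A random fixed questionnaire, which can be sampled in polynomial time, has*
$$\mathbb E\,Q_\sigma(I)\le B+20w.$$

*(ii) A single fixed questionnaire has*
$$\mathbb E\,Q_\sigma(I)\le B+4H_*+20w.$$
*It can be found with probability at least $1-\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

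*(iii) A single fixed questionnaire, computable in deterministic polynomial time, has*
$$\mathbb E\,Q_\sigma(I)\le B+w\log w+9w.$$

In part (i), the excess over the lower bound $H_*$ is only logarithmic per chain. The output of PATH lies in $\mathcal O$ and can serve as $\hat p$. Corollary 2 of Cui, Ding and Bi (2026) bounds the probability that its largest error for a new user reaches $\rho$. Outside that event, the law of the user's profile given their features is admissible, and Theorem 2 applies. A poor prediction can lengthen the questionnaire, but it cannot produce a wrong authorization.

**Corollary 1.** *Every DAG has a random fixed questionnaire such that, for every profile $I$,*
$$\mathbb E\,Q_\sigma(I)\le\log N+w\log\Big(2+\frac{\log N}{w}\Big)+20w.$$
*This is $(1+o(1))\log N$ when $w=o(\log N)$. When $w\log(2w)=o(\log N)$, a single fixed questionnaire asks every user at most $(1+o(1))\log N$ questions.*

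The last result concerns batches.

**Theorem 3.** *For every DAG, $\hat p$ and $\rho$, one can sample in polynomial time a random paged questionnaire with $O(\log(2h/\rho))$ pages that asks $O(B)$ questions in expectation under every admissible law. In particular, for $\rho=1$ it has $O(\log 2h)$ pages and asks every user $O(\log N)$ questions in expectation. The implied constants are absolute.*

The number of pages does not depend on the width or on $N$.

## 4 Comparison with Baseline Orders

The natural orders do not achieve these bounds. Moreover, the term of order $w$ and the number of pages cannot be improved in general.

**Proposition 1.**

*(i) Any topological order asks all $m$ questions of the user who grants everything. On a path, $\log N=\log(m+1)$.*

*(ii) There are arbitrarily large DAGs on which the uniformly random order asks some user $\Omega(\log N\cdot\log\log m)$ questions in expectation.*

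*(iii) For every $w$, there is a DAG of width $w$ on which any procedure that asks about single nodes needs more than $\log N+w-1$ questions for some user.*

*(iv) On a path with $h$ nodes, any procedure that asks every user about $O(\log N)$ nodes in expectation needs $\Omega(\log h)$ rounds, even if it chooses each round adaptively.*

## 5 Discussion

The logarithm of the number of consistent profiles determines the burden of hierarchical authorization up to a constant factor, and a list prepared in advance attains it. In the language of posets, the Linial–Saks bound holds for a search strategy described by a single permutation.

We have not optimized the constants, and 27 is well above the adaptive constant 3.73. Since $\log N\ge w$, large worst-case savings require a hierarchy whose width is much smaller than its size. Theorem 3 holds in expectation. We do not know whether one deterministic assignment to $O(\log 2h)$ pages can serve every user with $O(\log N)$ questions. We also leave open whether the logarithmic factor multiplying $w$ in Corollary 1 is necessary, and how best to handle mistaken answers.

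# Supplementary Material

## A Proofs of Theorems 1 and 2 and Corollary 1

Write $H(\cdot)$ for Shannon entropy. For $p\in\mathcal O$, let $\Phi(p)$ be the largest entropy of a random profile with marginals $p$. The function $\Phi$ is nonnegative and concave, and $H_*=\max_{\mathcal A}\Phi$. Define
$$F_u(p)=\sum_{x:\,g_x>0}g_x\log\Big(1+\frac{a_x}{g_x}\Big).$$
Lemma 1 reduces the number of questions to $F_u$. Lemma 2 bounds $F_u$ by an entropy plus a conflict term. Lemma 3 controls the conflict term.

### A.1 The Cost of the Questionnaire

**Lemma 1.** *If a random profile $I$ has marginals $p$, then for any fixed $u$ and $\lambda$,*
$$\mathbb E\,Q_{\sigma(u,\lambda)}(I)\le K_u(\lambda,p)+\tfrac92w.\tag{S.1}$$
*Moreover, given $u$ and $p$, one can compute $\lambda\in\{1/m,2/m,\dots,1\}^{\mathcal V}$ with*
$$K_u(\lambda,p)\le F_u(p)+w+1.\tag{S.2}$$

**Proof.** Fix a profile $I$ and a chain $x_1\prec\dots\prec x_k$. Let $x_1,\dots,x_t$ be its granted nodes. Let $x_1,\dots,x_b$ be its nodes with no denied ancestor in an earlier chain, so that $b\ge t$. All nodes after $x_b$ are skipped.

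At most one granted node of level 0 is asked, because the deepest is listed first. Each denied node of level 0 that is asked owns an integer in $(c_t,c_b]$. The number of level-0 questions is therefore at most
$$2+c_b-c_t\le\tfrac52+\sum_{s=t+1}^b\lambda_{x_s}.$$

Suppose that a node $x_s$ of level $e\ge1$ is asked. It owns an odd multiple $z$ of $2^{-e}$, and it owns neither of the even multiples $z\pm2^{-e}$.

- If $s>t$, then $z>c_t$. Also $z-2^{-e}\le c_t$, since otherwise a denied ancestor of lower level would own $z-2^{-e}$.
- If $s\le t$, then $z\le c_t$. Also $z+2^{-e}>c_t$, since otherwise a granted descendant of lower level would own $z+2^{-e}$.

In both cases $c_t\in[z-2^{-e},z+2^{-e})$. This determines $z$, so at most one node of level $e$ is asked.

The nodes $x_t$ and $x_{t+1}$, when they exist, own intervals of length at least $d_t/2$. Their levels are thus at most $\lceil\log(2/d_t)\rceil\le\log(1/d_t)+2$, and all nodes of higher level than both are skipped. The chain therefore costs at most
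$$\log\frac1{d_t}+\sum_{s=t+1}^b\lambda_{x_s}+\tfrac92.$$

At the indicator vector $p=\mathbf 1_I$, the number $g_x$ indicates that $x=x_{t+1}$, and $a_x$ indicates that $x\in\{x_{t+1},\dots,x_b\}$. Summing over chains gives $Q_{\sigma(u,\lambda)}(I)\le K_u(\lambda,\mathbf 1_I)+\frac92w$. Jensen's inequality gives (S.1).

For (S.2), let $\lambda_x$ be the least positive multiple of $1/m$ that is at least $g_x/(g_x+a_x)$, reading $0/0$ as 0. If $g_x>0$, then $\log(1/\lambda_x)\le\log(1+a_x/g_x)$. In all cases $a_x\lambda_x\le g_x+1/m$. Summing over $x$ completes the proof. $\square$

### A.2 An Entropy Inequality

Fix a profile $I$ and labels $u$. For $i\ne j$, write $i\to j$, and call this a *conflict*, if some node of $C_i$ has a denied ancestor in $C_j$ but none in the chains earlier than $C_i$. This forces $u_i<u_j$. Define
$$z_j(I,u)=u_j-\max\big(\{0\}\cup\{u_i:i\to j\}\big),\qquad Z(I,u)=\sum_{j=1}^w\log\frac1{z_j(I,u)}.$$
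Thus $0<z_j\le u_j$. These increments have the form of the transfer map of Stanley (1986), although here the relation itself depends on $u$.

**Lemma 2.** *For all distinct labels $u$, all $p\in\mathcal O$ and all $0<\varepsilon<1$, there is $p'\in\mathcal O$ such that*
$$F_u(p)\le\frac{\Phi((1-\varepsilon)p+\varepsilon p')+w}{1-\varepsilon}+w\log\frac1\varepsilon+\int_0^1Z(I_\theta(p),u)\,d\theta.\tag{S.3}$$
*Consequently, for every $p\in\mathcal A$,*
$$F_u(p)\le B+2w+\int_0^1Z(I_\theta(p),u)\,d\theta.\tag{S.4}$$

**Proof.** Throughout, $g_x$, $a_x$ and $\ell_x$ are evaluated at $p$.

**Step 1: describe the conflicts.** Let $y\in C_j$ have $g_y>0$, and let $\theta\in(p_y,p_{y^-}]$. In the profile $I_\theta(p)$, the first denied node of $C_j$ is $y$. Hence, in that profile and for $i\neq j$,
$$i\to j\iff\text{some }x\in C_i\text{ has }y\prec x\text{ and }\ell_x\ge\theta.\tag{S.5}$$
Let $\zeta_y$ be the value of $z_j(I_\theta(p),u)$ at $\theta=p_{y^-}$. By (S.5), lowering $\theta$ within $(p_y,p_{y^-}]$ can only add conflicts $i\to j$. So $z_j\le\zeta_y$ on this interval. The intervals belonging to one chain are disjoint, and therefore
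$$\sum_{y:\,g_y>0}g_y\log\frac1{\zeta_y}\le\int_0^1Z(I_\theta(p),u)\,d\theta.\tag{S.6}$$

**Step 2: perturb $p$.** Take independent uniform variables $\xi_1,\dots,\xi_w$ on $[0,1]$. For $x\in C_i$, put
$$v_x=p_x+\xi_ia_x=(1-\xi_i)p_x+\xi_i\ell_x.$$
Call $y\in C_j$ *active at* $s\in(0,1]$ if $g_y>0$ and $u_j-\zeta_y<s\le u_j$. For every node $y$, define
$$\varphi_s(y)=\max\big(\{p_y\}\cup\{v_x:x\succeq y,\ x\text{ active at }s\}\big),\qquad \tilde p=(1-\varepsilon)p+\varepsilon\int_0^1\varphi_s\,ds.$$
Each $\varphi_s$ lies in $\mathcal O$, and hence so does $\tilde p$. With the convention $\tilde p_{y^-}=1$ at the start of a chain, we also have
$$\tilde p_{y^-}-\tilde p_y\ge(1-\varepsilon)g_y.\tag{S.7}$$

The following two properties hold for $y\in C_j$.

(a) *Each $\varphi_s(y)$ is nondecreasing in $\xi_j$ and does not depend on any $\xi_i$ with $u_i>u_j$.* Monotonicity is clear. If $x\succ y$ lies in a later chain, then $v_x\le\ell_x\le p_y$, so $v_x$ does not affect the maximum.

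(b) *If $y$ is active at $s$ and $\xi_ja_y\ge g_y$, then $\varphi_s(y)=v_y$.* The hypothesis gives $v_y\ge p_{y^-}\ge p_y$. Let $x\succ y$ be active at $s$. If $x\in C_j$, then $p_x\le p_y$ and $\ell_x\le\ell_y$, so $v_x\le v_y$. If $x\in C_i$ with $i\ne j$, then $u_i\ge s>u_j-\zeta_y$. By the definition of $\zeta_y$, there is no conflict $i\to j$ at $\theta=p_{y^-}$. Now (S.5) gives $v_x\le\ell_x<p_{y^-}\le v_y$.

**Step 3: bound the entropy from below.** Let $\theta$ be uniform on $(0,1]$ and independent of $\xi$, and put $\tilde I=I_\theta(\tilde p)$. Its marginal vector is $(1-\varepsilon)p+\varepsilon p'$, where $p'=\mathbb E\int_0^1\varphi_s\,ds\in\mathcal O$.

Let $W_j$ be the first node of $C_j$ outside $\tilde I$, with a special value if there is none. Let $\mathcal F_j$ be generated by $\theta$ and the $\xi_i$ with $u_i<u_j$. By (a), $W_i$ is $\mathcal F_j$-measurable whenever $u_i<u_j$. The chain rule then gives
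$$H(\tilde I)\ge\sum_{j=1}^wH(W_j\mid\mathcal F_j).\tag{S.8}$$

For $y\in C_j$ with $g_y>0$, put
$$q_y=\mathbb P\{\tilde p_y<\theta\le\tilde p_y+(1-\varepsilon)g_y\mid\mathcal F_j\}.$$
By (S.7), we have $q_y\le\mathbb P(W_j=y\mid\mathcal F_j)$ and $\mathbb Eq_y=(1-\varepsilon)g_y$.

Suppose that $a_y>0$. Given $\mathcal F_j$, the number $\tilde p_y$ is a function of $\xi_j$ alone. By (a) and (b), it increases at rate at least $\varepsilon\zeta_ya_y$ on the range $\xi_j\ge g_y/a_y$. Therefore
$$q_y\le\frac{g_y}{a_y}+\frac{(1-\varepsilon)g_y}{\varepsilon\zeta_ya_y}\le\frac{g_y}{\varepsilon\zeta_ya_y}.$$

The function $\psi(t)=t\log(1+1/t)$, with $\psi(0)=0$, is increasing. It satisfies $\psi(t)\le t\log(1/t)+t$ on $[0,1]$. It follows that
$$H(W_j\mid\mathcal F_j)+1\ge\sum_y\mathbb E\,\psi(q_y)\ge(1-\varepsilon)\sum_yg_y\log\Big(1+\frac{\varepsilon\zeta_ya_y}{g_y}\Big),$$
where the sums run over $y\in C_j$ with $g_y>0$. Since $\varepsilon\zeta_y\le1$, the last logarithm is at least
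$$\log\Big(1+\frac{a_y}{g_y}\Big)-\log\frac1\varepsilon-\log\frac1{\zeta_y}.$$
Summing over $j$ and using (S.6) and (S.8) proves (S.3).

**Step 4: specialize to $\mathcal A$.** Put
$$\gamma=\frac w{H_*+2w},\qquad\kappa=1-\gamma+\gamma\rho,\qquad\varepsilon=\frac{\gamma\rho}\kappa,$$
and let $\bar p=(1-\varepsilon)p+\varepsilon p'$. Then $\kappa\le1$ and $\kappa(1-\varepsilon)=1-\gamma$. For $p\in\mathcal A$,
$$\kappa\bar p+(1-\kappa)\hat p=(1-\gamma)p+\gamma\{(1-\rho)\hat p+\rho p'\}\in\mathcal A.$$
Concavity and nonnegativity of $\Phi$ give $\kappa\Phi(\bar p)\le H_*$. The first term of (S.3) is therefore at most $(H_*+w)/(1-\gamma)=H_*+2w$. Finally, $1/\varepsilon\le(2+H_*/w)/\rho$, which proves (S.4). $\square$

### A.3 Conflicts under Random Labels

**Lemma 3.** *Let the labels be independent and uniform. For every fixed profile $I$,*
$$\mathbb E\,2^{Z(I,u)/4}\le6^w\qquad\text{and}\qquad\mathbb E\,Z(I,u)\le10.5\,w.\tag{S.9}$$
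*For every random profile $J$, which may depend arbitrarily on $u$,*
$$\mathbb E\,Z(J,u)\le4H(J)+10.5\,w.\tag{S.10}$$

**Proof.** Fix $I$. For $i\ne j$, the nodes of $C_i$ with no denied ancestor in $C_j$ form an initial segment of $C_i$. Let $b_{ij}$ be its length. Then
$$i\to j\iff b_{ij}<\min\big(\{|C_i|\}\cup\{b_{ik}:u_k<u_i\}\big).$$
Give each $i$ a list of all $j\ne i$ in nondecreasing order of $b_{ij}$, with ties broken by index. These lists do not depend on $u$. For every $u$, the set $\{j:i\to j\}$ is an initial segment of the list of $i$.

Consider a set $S\subseteq\{1,\dots,w\}$ and nonnegative integers $n=(n_i)_{i\notin S}$ with sum at most $|S|$. Process the indices $i\notin S$ by decreasing label. Each takes the first $n_i$ members of $S$ on its list that have not yet been taken. For $j\in S$, put $t_j^{S,n}=u_i$ if $i$ takes $j$, and $t_j^{S,n}=0$ if $j$ is never taken. These numbers depend only on the labels outside $S$.

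We claim that for every $u$, some pair $(S,n)$ satisfies
$$\sum_{j\in S}\log\frac1{z_j}\ge\frac Z2\qquad\text{and}\qquad z_j=u_j-t_j^{S,n}\quad\text{for all }j\in S.$$

To see this, let the *parent* of $j$ be the index with the largest label among those $i$ with $i\to j$, if there is one. A parent has a smaller label than its child, so this defines a forest. Properly two-color the forest, and let $S$ be a color class that carries at least half of $Z$. For $i\notin S$, let $n_i$ be its number of children. All these children lie in $S$.

Suppose inductively that every index processed before $i$ has taken exactly its own children. Then the untaken $j\in S$ with $i\to j$ are exactly the children of $i$. By the initial-segment property, they come first among the untaken members of $S$ on the list of $i$. So $i$ also takes exactly its own children. The members of $S$ that are never taken have no parent, and the claim follows.

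The claim gives
$$2^{Z/4}\le\sum_{S,n}\ \prod_{j\in S}\frac{\mathbf 1\{u_j>t_j^{S,n}\}}{\sqrt{u_j-t_j^{S,n}}},$$
where a factor is zero when its indicator vanishes. Conditionally on the labels outside $S$, the factors are independent, and each has mean at most $\int_0^1t^{-1/2}dt=2$. For each $S$ there are $\binom w{|S|}\le2^w$ choices of $n$. Hence
$$\mathbb E\,2^{Z/4}\le2^w\sum_S2^{|S|}=6^w.$$
Jensen's inequality and $4\log6<10.5$ complete (S.9).

For (S.10), we use a standard entropy bound on selection bias (compare Russo and Zou, 2016). If $\mu$ is the law of $J$, then
$$\mathbb E\big[\mu(J)\,2^{Z(J,u)/4}\big]\le\sum_I\mu(I)\,\mathbb E\,2^{Z(I,u)/4}\le6^w.$$
Jensen's inequality gives $\mathbb EZ(J,u)/4-H(J)\le w\log6$. $\square$

### A.4 Proof of Theorem 2

We use online gradient ascent (Zinkevich, 2003) in the following form. Let $f_1,\dots,f_R$ be affine functions with gradients of Euclidean norm at most $G$, where $f_r$ may be chosen after seeing $p^r$. Start from $p^1=\hat p$, and let $p^{r+1}$ be the Euclidean projection of $p^r+\tau\nabla f_r$ onto $\mathcal A$. Since $\mathcal A$ has diameter at most $\sqrt m$,
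$$\max_{p\in\mathcal A}\frac1R\sum_r\{f_r(p)-f_r(p^r)\}\le\frac m{2\tau R}+\frac{\tau G^2}2.$$

Take $G=2m^2$, $\tau=1/(4G^2)$ and $R=16mG^2$, so that the right side equals $1/4$. To keep bit lengths polynomial, round each point to a grid before projecting, moving it by at most $1/(40mG^2)$. This adds at most $1/4$ to the bound. Each projection is a rational convex quadratic program. We thus obtain, in polynomial time, points $p^r\in\mathcal A$ with
$$\max_{p\in\mathcal A}\frac1R\sum_rf_r(p)\le\frac1R\sum_rf_r(p^r)+\frac12.\tag{S.11}$$

In round $r$, given labels $u^r$, compute $\lambda^r$ from $p^r$ by (S.2). Obtain $f_r$ from $K_{u^r}(\lambda^r,\cdot)$ by replacing each minimum $\ell_x$ with an entry that attains it at $p^r$. Then $f_r$ is affine, and its gradient has norm at most $\sqrt2\,m(1+\log m)\le G$. It dominates $K_{u^r}(\lambda^r,\cdot)$, with equality at $p^r$. By (S.2) and (S.4),
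$$f_r(p^r)\le B+3w+1+\int_0^1Z(I_\theta(p^r),u^r)\,d\theta.\tag{S.12}$$
The algorithm uses only the permutation induced by the labels.

**Part (i).** Draw fresh labels in each round, and output $\sigma(u^r,\lambda^r)$ for a uniformly random $r$. Since $u^r$ is independent of $p^r$, (S.9) bounds the expectation of the integral in (S.12) by $10.5w$. By (S.1) and (S.11), under any admissible law,
$$\mathbb E\,Q_\sigma(I)\le B+18w+\tfrac32\le B+20w.$$

**Part (ii).** Draw $u$ once and use it in every round. Output $\sigma(u,\bar\lambda)$, where $\bar\lambda=R^{-1}\sum_r\lambda^r$. By (S.1), the number
$$U=\max_{p\in\mathcal A}K_u(\bar\lambda,p)+\tfrac92w$$
bounds its expected cost under every admissible law.

Let $J=I_\theta(p^r)$, where $r$ and $\theta$ are uniform and independent of each other and of $u$. Convexity of $K_u$ in $\lambda$, together with (S.11) and (S.12), gives
$$U\le B+\tfrac{15}2w+\tfrac32+\mathbb E[Z(J,u)\mid u].\tag{S.13}$$
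The marginal vector of $J$ is an average of points of $\mathcal A$, so $H(J)\le H_*$. By (S.10),
$$\mathbb E\,U\le M:=B+4H_*+19.5\,w.$$
This proves existence.

By Markov's inequality, $U\le M+1/4$ with probability at least $1/(4M+1)$. Here $M$ is bounded by a polynomial in $m$ and $\log(1/\rho)$. Linear programming evaluates $U$ to within $1/8$. We repeat the construction polynomially many times and keep the smallest evaluated value. With probability at least $1-\delta$, the selected questionnaire has $U\le M+1/2\le B+4H_*+20w$.

**Part (iii).** Run the construction of part (ii) with $u_j=j/w$. Then $z_j\ge1/w$ for every profile, so $Z\le w\log w$. Inequality (S.13) gives the result. $\square$

### A.5 Proofs of Theorem 1 and Corollary 1

Take $\rho=1$. Every point mass is then admissible, and $H_*=\log N$. The function $w\mapsto w\log(2+(\log N)/w)$ is increasing, and $w\le\log N$. Hence $B\le(1+\log3)\log N$, and Theorem 2(ii) gives
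$$Q_\sigma(I)\le(25+\log3)\log N<27\log N.$$

The displayed bound in Corollary 1 is Theorem 2(i). The asymptotic statements follow from Theorem 2(i) and 2(iii), because $t\log(2+1/t)\to0$ as $t\to0$. $\square$

## B Proof of Theorem 3

It suffices to give a polynomial-time randomized construction with the following property. Given $p\in\mathcal A$, it returns a paged questionnaire with $O(\log(2h/\rho))$ pages and an affine function $f$, with gradient norm at most $2m^2$, such that
$$Q(I)\le f(\mathbf 1_I)\ \text{ for all profiles }I,\qquad\mathbb E\,f(p)=O(B).\tag{S.14}$$
We can then run the ascent of Section A.4, with fresh randomness in each round, and output the questionnaire of a uniformly random round. Inequality (S.11) gives the theorem.

**Step 1: separate the probabilities.** Add an always granted node $\top$ that is an ancestor of every node, and an always denied node $\bot$ that is a descendant of every node. Every vector takes the values 1 and 0 at these nodes, respectively. Both are regarded as lying on page 0.

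Let $D(x)$ be the largest size of a chain in $\mathcal V$ ending at $x$, and put
$$p^0_x=1-\frac{D(x)}{h+1},\qquad q=\tfrac12p+\tfrac12\{(1-\rho)\hat p+\rho p^0\}\in\mathcal A.$$
With $\Delta=\rho/(2h+2)$, every pair $y\prec x$, including the added nodes, satisfies
$$q_y-q_x\ge\Delta,\qquad p_y-p_x\le2(q_y-q_x).\tag{S.15}$$
Let $T$ be the least integer with $2^{-T}<\Delta$. From now on, $g_x$ is evaluated at $q$.

**Step 2: group the chains.** Order the chains uniformly at random, and put $w_0=\lceil w/T\rceil$. Divide this order into consecutive *stages* $k=1,2,\dots$, where stage $k$ ends at position $\min(w,2^{k-1}w_0)$. There are at most $1+\lceil\log T\rceil$ stages. Define
$$\alpha_x=\min\{q_y:y\prec x,\ y=\top\text{ or }y\text{ lies in an earlier stage than }x\}-q_x,$$
$$F^+=\sum_{x\in\mathcal V}g_x\log\Big(1+\frac{\alpha_x}{g_x}\Big).$$

For $0\le r<w$, let $e_r$ be the expected contribution of a uniformly random chain to such a sum when the minimum uses $\top$ and $r$ other uniformly random chains. The sequence $e_r$ is nonincreasing. By (S.4) and (S.9),
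$$\sum_{r=0}^{w-1}e_r=\mathbb E\,F_u(q)\le B+12.5\,w.$$

Also $e_0\le\log(1+1/\Delta)\le T+1$, so the first stage contributes $w_0e_0\le e_0+2w$ in expectation. A chain in position $r+1>w_0$ has at least $(r+1)/2$ chains in earlier stages, so it contributes at most $e_{\lfloor r/2\rfloor}$. Since $B\ge w$,
$$\mathbb E\,F^+\le2\sum_re_r+2w=O(B).$$

Now reverse the DAG and replace $q$ and $\hat p$ by $1-q$ and $1-\hat p$. This complements all profiles and leaves $B$ unchanged. With the same stages, $\alpha_x$ becomes
$$\beta_x=q_x-\max\{q_y:y\succ x,\ y=\bot\text{ or }y\text{ lies in an earlier stage than }x\}.$$
The corresponding sum $F^-$ also has expectation $O(B)$.

**Step 3: assign the pages.** The *cells* of scale $t\in\{0,1,\dots\}$ are the intervals $[j2^{-t},(j+1)2^{-t})$, and a node $x$ belongs to the cell containing $q_x$. Select $x$ at scale $t$ if either of the following holds:

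- It is the first node of its chain in its cell, and $\alpha_x>2^{-t}$.
- It is the last node of its chain in its cell, and $\beta_x>2^{-t}$.

No node is selected at scale 0. By (S.15), every node is selected at scale $T$. Let $t(x)$ be the least scale at which $x$ is selected. If $x$ lies in stage $k$, put it on page $t(x)+k$. The number of pages is at most $T+1+\lceil\log T\rceil=O(\log(2h/\rho))$.

We claim that for every $x$ in stage $k$ and every $t\ge0$, some $y\preceq x$ on a page numbered at most $t+k$ satisfies $q_y-q_x\le4\cdot2^{-t}$.

We argue by induction on $k$. Let $x_1$ be the first node of the chain of $x$ in the scale-$t$ cell of $x$. If $\alpha_{x_1}>2^{-t}$, take $y=x_1$. Otherwise $x_1$ has an ancestor $x_2$ with $q_{x_2}-q_x\le2\cdot2^{-t}$, which is either $\top$ or lies in an earlier stage. In the first case take $y=\top$. In the second, apply the induction hypothesis to $x_2$ at scale $t+1$. This proves the claim. The symmetric statement holds for descendants.

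Apply both statements with $t=t(x)-1$. We obtain nodes $y(x)\prec x\prec y'(x)$, on pages strictly before that of $x$, with
$$q_{y(x)}-q_{y'(x)}\le16\cdot2^{-t(x)}.$$
Node $x$ is asked only if $y(x)$ is granted and $y'(x)$ is denied. Hence the affine function
$$f(v)=\sum_{x\in\mathcal V}\big(v_{y(x)}-v_{y'(x)}\big)$$
satisfies $Q(I)\le f(\mathbf 1_I)$. Its gradient has norm at most $\sqrt2\,m$, and (S.15) gives
$$f(p)\le32\sum_{x\in\mathcal V}2^{-t(x)}.\tag{S.16}$$

**Step 4: count the selected nodes.** Let $n_t$ be the number of nodes selected at scale $t$ by the first rule, and put $s=2^{-t-1}$. Let $x$ be such a node, so that $\alpha_x>2s$ and $q_x+2s<1$.

Consider the nodes $y\preceq x$ of the same chain with $q_y\le q_x+s$. Each has $\alpha_y>s$, because $q_y+\alpha_y\ge q_x+\alpha_x$. Their gaps $g_y$ sum to at least $s$ by telescoping. The function $g\mapsto g/(g+s)$ is increasing and subadditive, so the sum of $g_y/(g_y+s)$ over these nodes is at least $1/2$.

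A given $y$ arises from at most two nodes $x$, since $[q_y-s,q_y]$ meets at most two cells. Therefore
$$n_t\le4\sum_{y:\,\alpha_y>s}\frac{g_y}{g_y+s}.$$
Using $s/(g+s)\le2\int_{s/2}^s(g+v)^{-1}dv$ and summing over scales, we obtain
$$\sum_t2^{-t}n_t\le16\sum_yg_y\int_0^{\alpha_y}\frac{dv}{g_y+v}\le16F^+.$$
The second rule contributes at most $16F^-$ in the same way. By (S.16), $f(p)\le512(F^++F^-)$. Step 2 now gives (S.14). $\square$

## C Proof of Proposition 1

**Part (i).** No node is denied, and no node is preceded by a descendant, so nothing is skipped.

**Part (ii).** Let $k$ be large and even. For $l=k/2,\dots,k$, let layer $l$ consist of $2^{k-l}$ mutually incomparable chains with $n_l=2^{2^l}$ nodes each. Make every node of layer $l+1$ an ancestor of every node of layer $l$. A profile splits at most one layer, so
$$N\le\sum_l(n_l+1)^{2^{k-l}}\le k\,4^{2^k}.$$
Thus $\log N=O(2^k)$, while $\log\log m=\Theta(k)$.

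The layers with index less than $l$ contain $M_l\le k2^k\sqrt{n_l}$ nodes. For large $k$, this gives $M_l+1\le n_l^{3/4}$. A user who grants everything is asked about a node exactly when it is listed before all its descendants. Each chain of layer $l$ therefore contributes
$$\sum_{r=1}^{n_l}\frac1{M_l+r}\ge\ln\frac{n_l}{M_l+1}\ge\frac{2^l\ln2}4$$
questions in expectation. The total over all chains is $\Omega(k2^k)$.

**Part (iii).** Take two layers of $w$ incomparable nodes each, with every node of the first an ancestor of every node of the second. Then $N=2^{w+1}-1$. The profile consisting of the first layer remains a profile when any single decision is reversed. So all $2w>\log N+w-1$ nodes must be asked.

**Part (iv).** Draw the profile uniformly from the $h+1$ possibilities. A round with $n$ questions on a path has at most $n+1$ outcomes. For a procedure with at most $R$ rounds, the chain rule for entropy and Jensen's inequality give
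$$\log(h+1)\le R\log\Big(1+\frac{\mathbb E\,Q}R\Big).$$
If $\mathbb E\,Q\le C\log(h+1)$, then $t=R/\log(h+1)$ satisfies $t\log(1+C/t)\ge1$. Hence $t$ is bounded below by a positive constant depending only on $C$. $\square$
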